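# On the Wasserstein robustness of densest-ball mode estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robustifying the uniform kernel over an ∞-Wasserstein ball turns mode estimation into a search for the densest Euclidean ball. We ask how accurate this estimator is when the data really have been displaced by $\eta$ in $p$-Wasserstein distance. For the best data-driven radius, the worst-case error caused by the displacement is $\eta^{1/\gamma+o(1)}$ with $\gamma=3+d/p+2(1/p-1/p_d)_+$, where $p_1=\infty$, $p_2=3$, and $p_d=2$ for $d\ge3$. The minimax exponent is therefore reached exactly when $p\ge p_d$. These thresholds are the critical exponents of the Kakeya problem for spheres. Using null sets that contain a sphere of every radius, we also show that for finite $p$ no choice of radius comes within a constant factor of the minimax rate.

**Keywords:** Mode estimation, Wasserstein perturbation, densest ball, circular maximal function

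## 1. Introduction

Fonseca, Avella Medina and Junca (2024) estimate the mode of a density by maximizing a kernel density estimate over both its argument and a Wasserstein ball around the data. With the uniform kernel, their estimator is the center of the ball containing the most observations, and the Wasserstein radius sets the size of that ball. They prove the rate $(\log n/n)^{1/(d+4)}$ for an i.i.d. sample.

The construction invites a question that this guarantee does not answer. *If the sample has been moved by $\eta$ in $W_p$, can the radius be chosen so that the densest ball remains optimal?* We find three different rates. In large samples the worst-case error is $\eta^{1/\gamma+o(1)}$, with $\gamma$ as follows.

| Procedure | $\gamma$ | Error for $d=2$, $p=1$ |
|---|---|---|
| Densest ball, best deterministic radius | $\gamma_{\rm fix}=3+\frac dp+\frac2p$ | $\eta^{1/7}$ |
| Densest ball, best data-driven radius | $\gamma_{\rm ball}=3+\frac dp+2\big(\frac1p-\frac1{p_d}\big)_+$ | $\eta^{3/19}$ |
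| Best estimator | $\gamma_{\rm opt}=3+\frac dp$ | $\eta^{1/5}$ |

Here $p_1=\infty$, $p_2=3$, and $p_d=2$ for $d\ge3$. The middle row is our main result. An explicit rule attains it, and not even an oracle that knows the mode can choose a radius with a better exponent.

The thresholds have a geometric cause. Small displacements change the count of a ball only near its boundary. To mislead every radius, an adversary must inflate one ball of each radius, and is free to choose the centers. It saves transport cost by making the boundary spheres overlap. How much they can overlap is the Kakeya problem for spheres.

### 1.1. Related literature

MODE ESTIMATION

The densest interval was studied by Chernoff (1964). For clean data and a quadratic peak, the minimax rate is $n^{-1/(d+4)}$ (Tsybakov, 1990; Arias-Castro et al., 2022). Up to tie-breaking, the nearest-neighbor estimator of Dasgupta and Kpotufe (2014) is a densest ball with a data-driven radius. Pacchiano et al. (2020) analyze its resistance to inserted points.

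WASSERSTEIN PERTURBATIONS

The closest statistical work is Chao and Dobriban (2023), who obtain minimax rates for pointwise density estimation under Wasserstein contamination. At smoothness two their optimal bandwidth contains the term $\eta^{1/\gamma_{\rm opt}}$. The last row of the table is a routine adaptation of their result, which we prove only to have a benchmark.

Gaunt and Li (2023) and Pagès and Panloup (2026) bound the Kolmogorov distance from a measure with bounded density by a multiple of $\sqrt{W_1}$. The same power is sharp for balls of a given radius. We show that averaging the maximal discrepancy over radii improves it to $W_1^{3/5}$ in the plane and $W_1^{2/3}$ in higher dimensions, and that these powers are sharp.

KAKEYA PROBLEMS FOR SPHERES

Besicovitch and Rado (1968) and Kinney (1968) found null sets containing a circle of every radius. Wolff (1997) and Kolasa and Wolff (1999) proved the associated maximal inequalities. We use their planar inequalities as stated. For $d\ge3$ we adapt the $L^2$ method of Córdoba (1977) and Kolasa and Wolff to empirical measures. The thin rectangle and thin torus in our lower bounds are standard test sets for these inequalities. We know of no earlier use of this theory in robust estimation.

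**Notation:** $B_r(x)$ is the closed Euclidean ball, $|A|$ is Lebesgue measure, and $v_d=|B_1(0)|$. A *shell* is a set $S_w(x,r)=\{y:|\,\|y-x\|-r\,|\le w\}$ with $r,w\ge0$, so balls are shells. Throughout, $p\in[1,\infty]$ and $1/\infty=0$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $p$, fixed exponents and the constants of Assumption 4.1.

## 2. Preliminaries on spheres of every radius

For $0<w\le2$ and $r\in[1,2]$, let

$$\mathcal M_wg(r)=\sup_x\frac1w\int_{S_w(x,r)}|g|.$$

**Theorem 1 (Known results)**

(a) *If $d=2$ and $1\le\alpha<8/3$, then $\int_1^2\mathcal M_wg\lesssim w^{1/2-3/(2\alpha)}\|g\|_\alpha$* (Kolasa and Wolff, 1999).

(b) *If $d=2$ and $\theta>0$, then $\int_1^2\mathcal M_wg\lesssim w^{-\theta}\|g\|_3$* (Wolff, 1997).

(c) *For $d\ge2$, some closed null set in $\mathbb R^d$ contains a sphere of every radius* (Besicovitch and Rado, 1968; Kinney, 1968; for $d\ge3$, Kolasa and Wolff, 1999, Section 1).

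The original versions of (a) and (b) have stronger norms on the left; see also equations (2) and (3) of Zahl (2010).

## 3. Mode estimation from a perturbed sample

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$ and density $f$. An adversary who sees the sample and knows our procedure replaces it by points $Y_1,\dots,Y_n$ satisfying

$$\Big(\frac1n\sum_{i=1}^n\|Y_i-X_i\|^p\Big)^{1/p}\le\eta, \tag{1}$$

with a maximum when $p=\infty$. Write $\mathbb P_n$ and $\mathbb Q_n$ for the two empirical measures. Up to relabeling, (1) says that $W_p(\mathbb P_n,\mathbb Q_n)\le\eta$.

For a nonincreasing kernel profile $k$, the estimator of Fonseca et al. (2024) maximizes, over $x\in\{Y_1,\dots,Y_n\}$,

$$\sup_{W_\infty(\mathbb Q,\mathbb Q_n)\le\varepsilon}\mathbb E_{Y\sim\mathbb Q}\,k\Big(\frac{\|Y-x\|}h\Big)=\frac1n\sum_{i=1}^nk\Big(\frac{(\|Y_i-x\|-\varepsilon)_+}h\Big). \tag{2}$$

We break ties by the smallest index.

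**Example 1 (Uniform kernel)** For $k=\mathbf 1_{[0,1]}$ and $r=h+\varepsilon$, the objective is $\mathbb Q_n(B_r(x))$. We denote its maximizer by $\hat x_r$. Choosing $\varepsilon\in[0,h]$ amounts to choosing $r\in[h,2h]$. We define the *consensus radius* by

$$\hat r\in\operatorname*{arg\,min}_{r\in[h,2h]}\ \operatorname*{median}_{r'\sim{\rm Unif}[h,2h]}\|\hat x_r-\hat x_{r'}\|. \tag{3}$$

This applies the median-distance selection rule (see Hsu and Sabato, 2016) across radii. The map $r\mapsto\hat x_r$ can change only at pairwise distances, so (3) is computable in polynomial time.

**Example 2 (Quadratic kernel)** For $k(u)=(1-u^2)_+$ and $\varepsilon=h$, the objective (2) equals

$$\int_1^22(u-1)\,\mathbb Q_n(B_{uh}(x))\,du.$$

We denote its maximizer by $\tilde x_h$. This estimator combines the radii before maximizing over centers, whereas (3) combines them afterwards.

## 4. Optimal rates for the densest ball

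We use a quantitative form of the peak condition in Fonseca et al. (2024).

**Assumption 4.1** *There are $x^*\in\mathbb R^d$ and $\check C,\hat C,r_0>0$ such that, for all $x$,*

$$\check C\min(\|x-x^*\|,r_0)^2\le f(x^*)-f(x)\le\hat C\|x-x^*\|^2.$$

Put $a=1+(1/p-1/p_d)_+$, so that $\gamma_{\rm ball}=1+d/p+2a$. Fix an arbitrarily small $\theta\in(0,1)$, and for $0<\eta\le1$ define

$$L(\eta)=\begin{cases}\eta^{-\theta}&\text{if } d=2,\ 5/2\le p<\infty,\\ \log(e/\eta)&\text{if } d\ge3,\ 2\le p<\infty,\\ 1&\text{otherwise.}\end{cases}$$

### 4.1. Analysis of the consensus radius

The main step is to show that, for most radii, a transport of small cost changes the mass of *every* ball of that radius only slightly. Because the adversary sees the sample, we need this for discrete measures.

**Definition 2** *Let $t\in[0,1]$. A finite measure $\mu$ is $t$-regular if $\mu(A)\le|A|+t^2$ whenever $A$ is an intersection of two shells.*

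A measure with density at most one is $0$-regular.

**Theorem 3** *Let $\mu$ be $t$-regular, and let $\pi$ be a coupling of $\mu$ and $\nu$ under which $\|y-y'\|$ has $L^p(\pi)$ norm at most $\kappa\in(0,1]$. Put $D(x,r)=|\mu(B_r(x))-\nu(B_r(x))|$. Then*

$$\sup_{1\le r\le2}\sup_xD(x,r)\lesssim t+\kappa^{1/(1+1/p)}, \tag{4}$$

$$\int_1^2\sup_xD(x,r)\,dr\lesssim t+(\kappa L(\kappa))^{1/a}, \tag{5}$$

$$\sup_x\int_1^2D(x,r)\,dr\lesssim t+\kappa. \tag{6}$$

Bounds (4) and (6) are elementary, and the new content is (5). After rescaling by $h$, the clean sample is $h^2$-regular and the cost is $\kappa=\eta h^{-1-d/p}$. A quadratic peak tolerates discrepancies of order $h^2$, so the three bounds give the three rows of the table.

**Theorem 4** *Under Assumption 4.1 there are constants $C,c>0$ with the following property. Let $\delta,\eta\in(0,1)$, $h\le c$ and $\tau_n=(\log(2n/\delta)/n)^{1/(d+4)}$. With probability at least $1-\delta$, for all perturbations satisfying (1):*

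(i) *if $h\ge C(\tau_n+\eta^{1/\gamma_{\rm fix}})$, then $\|\hat x_h-x^*\|\le Ch$;*

(ii) *if $h\ge C\big(\tau_n+(\eta L(\eta))^{1/\gamma_{\rm ball}}\big)$, then $\|\hat x_{\hat r}-x^*\|\le Ch$;*

(iii) *if $h\ge C(\tau_n+\eta^{1/\gamma_{\rm opt}})$, then $\|\tilde x_h-x^*\|\le Ch$.*

### 4.2. Lower bounds for arbitrary radii

The lower bounds are assembled from maps that inflate one ball of each prescribed radius.

**Definition 5** *A family of decoys for $I\subseteq[1,2]$ consists of Borel maps $T_s$, $0<s\le s_0$, which map $B_5(0)$ into itself, fix all other points, and satisfy:*

(D1) *for each $r\in I$, some ball $B\subseteq B_5(0)$ of radius $r$ has $|T_s^{-1}B|\ge|B|+s$;*

(D2) *every ball $B$ has $|T_s^{-1}B\,\triangle\,B|\le C_ds$.*

*Here $s_0$ and $C_d$ depend only on $d$. The cost of the family is $\omega(s)=\|T_s-{\rm id}\|_{L^p(\mathbb R^d)}$.*

**Lemma 6** *There are families of decoys*

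(a) *for each singleton $I$, with $\omega(s)\lesssim s^{1+1/p}$;*

(b) *for $I=[1,2]$, with $\omega(s)\lesssim s^{1+1/p-1/p_d}$;*

(c) *for $I=[1,2]$ and $d\ge2$, with $\omega(s)\lesssim s$, and with $\omega(s)=o(s)$ as $s\to0$ if $p<\infty$.*

Taking $\mu$ to be Lebesgue measure on $B_5(0)$ and $\nu$ its image under $T_s$ shows that the powers of $\kappa$ in (4) and (5) are sharp. For the statistical lower bound we use one fixed log-concave density,

$$f_0=\lambda(18-V)_+,\qquad V(x)=\|x\|^2+(x_1)_+^2,$$

where $\lambda$ is a normalizing constant. It satisfies Assumption 4.1 with $x^*=0$.

**Theorem 7** *Let $f=f_0$ and fix $\delta\in(0,1)$. There are $c,\eta_0>0$ such that the following hold whenever $\eta\le\eta_0$ and $n\ge\eta^{-2d-2}$.*

(i) *For each deterministic $r\in[0,1]$, some perturbation satisfying (1) gives $\|\hat x_r-x^*\|\ge c\eta^{1/\gamma_{\rm fix}}$ with probability at least $1-\delta$.*

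(ii) *A single perturbation satisfying (1) gives, with probability at least $1-\delta$,*

$$\inf_{0\le r\le1}\|\hat x_r-x^*\|\ge c\,\eta^{1/\gamma_{\rm ball}}.$$

(iii) *If $p<\infty$, then for any $M>0$ the right side in (ii) can be replaced by $M\eta^{1/\gamma_{\rm opt}}$, with $\eta_0$ depending also on $M$.*

*These statements hold for every tie-breaking rule, and also when the center ranges over all of $\mathbb R^d$.*

For comparison, Theorem 4(iii) has the best possible dependence on $\eta$.

**Proposition 8** *For suitable constants in Assumption 4.1, all small $\eta$, every $n$ and every estimator, some admissible density and perturbation cause an error $\gtrsim\eta^{1/\gamma_{\rm opt}}$ with probability at least $1/3$.*

In the range of Theorem 7 the term $\tau_n$ is negligible. The bounds for the best radius then match up to constants whenever $L=1$, which includes $W_1$ in every dimension and $W_2$ in the plane. In the other cases they match in the exponent. We do not determine the exact subpolynomial factor, although Theorem 7(iii) shows that one is necessary for $p_d\le p<\infty$. Nor do we claim sharpness of Theorem 4(i) and (ii) when $n<\eta^{-2d-2}$.

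## Appendix A. Auxiliary lemmas and proofs

Intersections of two shells form a class whose VC dimension is bounded in terms of $d$. The relative VC inequality (Bousquet et al., 2004; Fonseca et al., 2024, Lemma 8) therefore gives the following.

**Lemma 9** *For an i.i.d. sample from any law $\mathbb P$, with probability at least $1-\delta$, every intersection $A$ of two shells satisfies*

$$|\mathbb P_n(A)-\mathbb P(A)|\le\beta^2+\beta\sqrt{\mathbb P(A)},\qquad\beta^2=C_d\log(2n/\delta)/n.$$

**Lemma 10** *Let $\sigma$ be $t$-regular with total mass $m>0$, and let $0<w\le1$ with $w\ge t$. Put $H=\int_1^2\sup_x\sigma(S_w(x,r))\,dr$.*

(a) *If $d=2$, then $H\lesssim w^{3/2}(m/w^{3/2})^{1/\alpha}$ for $1\le\alpha<8/3$. For $\alpha=3$ this holds with an extra factor $w^{-\theta'}$, for any $\theta'>0$.*

(b) *If $d\ge3$, then $H\lesssim w\sqrt{m\log(2+m/w^2)}$.*

**Proof** (a) Let $g(y)=\sigma(B_w(y))/(v_2w^2)$. Regularity gives $g\le2$, and $\int g=m$, so $\|g\|_\alpha\le2m^{1/\alpha}$. By Fubini's theorem, $\sigma(S_w(x,r))\le\int_{S_{2w}(x,r)}g$. Now apply Theorem 1(a) and (b).

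(b) We first check that, for distinct $r,r'\in[1,2]$,

$$|S_w(x,r)\cap S_w(x',r')|\lesssim w^2/|r-r'|. \tag{7}$$

If $|r-r'|\le4w$, this follows from $|S_w(x,r)|\lesssim w$. Otherwise a nonempty intersection forces $\|x-x'\|\ge|r-r'|/2$. Use cylindrical coordinates about the line through $x$ and $x'$, and let $\varrho\le3$ be the distance of $y$ from that line. In the variables $U=\|y-x\|^2$ and $U'=\|y-x'\|^2$, after integrating out the angles, the volume element is a constant times

$$\varrho^{d-3}\,dU\,dU'/\|x-x'\|.$$

Each variable ranges over an interval of length $O(w)$, which proves (7).

Let $N=\lceil m/w^2\rceil$ and $u\in[0,1)$. For $j=1,\dots,N$, let $S_j=S_w(x_j,1+(j-1+u)/N)$ with arbitrary centers $x_j$. By (7) and $t\le w$, we have $\sigma(S_i\cap S_j)\lesssim w^2N/|i-j|$ for $i\ne j$. Cauchy–Schwarz yields

$$\Big(\sum_j\sigma(S_j)\Big)^2\le m\sum_{i,j}\sigma(S_i\cap S_j)\lesssim m\big(Nm+w^2N^2\log 2N\big).$$

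Take the supremum over the centers and integrate over $u$. This gives $H\lesssim m/\sqrt N+w\sqrt{m\log2N}$, and the choice of $N$ finishes the proof. ■

**Proof of Theorem 3** Say that a ball *separates* $(y,y')$ if it contains exactly one of the two points. If $B_r(x)$ separates a pair at distance at most $w$, then $y\in S_w(x,r)$. Hence regularity gives, for $w_0\in[t,1]$ and $r\in[1,2]$,

$$D(x,r)\le Cw_0+\pi\{\|y-y'\|>w_0,\ B_r(x)\text{ separates }(y,y')\}. \tag{8}$$

If $p=\infty$, the choice $w_0=\max(t,\kappa)$ makes the last term vanish and proves all three bounds. Assume $p<\infty$.

The last term in (8) is at most $(\kappa/w_0)^p$. Choosing $w_0=\max(t,\kappa^{p/(p+1)})$ proves (4), and also (5) when $d=1$.

From now on let $w_0=\max(t,\kappa)$. For fixed $x$, the radii that separate a pair form an interval of length at most $\|y-y'\|$. The last term in (8) thus has integral at most $\kappa^pw_0^{1-p}\le\kappa$. This proves (6).

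It remains to prove (5) for $d\ge2$. Let $w$ run through $2w_0,4w_0,\dots$. Let $\mu_w$ be the first marginal of $\pi$ restricted to $\{w/2<\|y-y'\|\le w\}$, and let $m_w$ be its mass. Since $\mu_w\le\mu$, it is $t$-regular. Writing $H_w=\int_1^2\sup_x\mu_w(S_w(x,r))\,dr$, we get from (8)

$$\int_1^2\sup_xD(x,r)\,dr\lesssim t+\kappa+\sum_wH_w. \tag{9}$$

Put $q=\min(p,p_d)$. Since $w\ge2\kappa$,

$$\sum_w(w/2\kappa)^qm_w\le\sum_w(w/2\kappa)^pm_w\le1. \tag{10}$$

Let $b=p_d/(p_d-1)$ and $w_*=\kappa^{q/(q+b)}\le1$. Because $a=1/q+1/b$, we have

$$w_*^b=\kappa^{1/a}\ge\kappa,\qquad m_w\lesssim w_*^b(w_*/w)^q.$$

The trivial bound $H_w\le m_w$ shows that the terms with $w>w_*$ sum to $O(w_*^b)$. For $w\le w_*$, any estimate $H_w\lesssim w^b(1+m_w/w^b)^{1/\alpha}$ implies

$$H_w\lesssim w_*^b\,(w/w_*)^{\,b-(q+b)/\alpha}. \tag{11}$$

The exponent is positive when $\alpha>1+q/b$. There are four cases.

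- If $d=2$ and $p<5/2$, Lemma 10(a) permits $\alpha\in(1+2p/3,\,8/3)$. The sum is geometric and is $O(w_*^b)$.
- If $d\ge3$ and $p<2$, Lemma 10(b) permits $\alpha\in(1+p/2,\,2)$, with the same conclusion.
- If $d=2$ and $p\ge5/2$, take $\alpha=3\ge1+q/b$ and $\theta'=\theta/(2a)$. There are $O(\log(e/\kappa))$ terms, each $O(\kappa^{-\theta'}w_*^b)$. Their sum is $O(\kappa^{(1-\theta)/a})$.
- If $d\ge3$ and $p\ge2$, then $q=2$ and $m_w/w^2\le\kappa^{-2}$. Lemma 10(b), Cauchy–Schwarz and (10) give
$$\sum_{w\le w_*}H_w\lesssim\log(e/\kappa)\Big(\sum_ww^2m_w\Big)^{1/2}\lesssim\kappa\log(e/\kappa).$$

Substitution in (9) proves (5). ■

**Proof of Theorem 4** Since $f$ is a density, Assumption 4.1 implies $f(x^*)\asymp1$. Work on the event of Lemma 9, and take $C\ge1$ large enough that $\beta^2\le h^{d+4}$. With $F=\max(f(x^*),1)$, every intersection $A$ of two shells satisfies $\mathbb P_n(A)\le2F(|A|+h^{d+4})$. Define

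$$\mu(A)=\frac{\mathbb P_n(hA)}{2Fh^d},\qquad\nu(A)=\frac{\mathbb Q_n(hA)}{2Fh^d}.$$

Then $\mu$ is $h^2$-regular, and (1) supplies a coupling of cost at most $\kappa=\eta h^{-1-d/p}$. In all three cases $\eta\le\kappa\le h^2$, so $L(\kappa)\le L(\eta)$. The hypotheses of (i), (ii) and (iii) make the right sides of (4), (5) and (6), respectively, $O(h^2)$.

Let $\Delta(x,r)=|\mathbb Q_n(B_r(x))-\mathbb P_n(B_r(x))|$. Call $r$ *good* if $\sup_x\Delta(x,r)\le C_1h^{d+2}$. For a suitable constant $C_1$:

- in case (i), the radius $h$ is good;
- in case (ii), by Markov's inequality, at least three quarters of $[h,2h]$ is good;
- in case (iii), $\sup_x\int_1^2\Delta(x,uh)\,du\le C_1h^{d+2}$.

Some observed point $y_0$ lies in $B_h(x^*)$. Indeed, for small $h$, Lemma 9 gives $\mu(B_{1/2}(x^*/h))\gtrsim1$. Moving all this mass by at least $1/2$ would have cost $\gtrsim1$, whereas $\kappa\le h^2$.

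Let $r\in[h,2h]$ and $\|x-x^*\|>(K+2)h$, where $Kh\le r_0$. Assumption 4.1 and Lemma 9 give

$$\mathbb P_n(B_r(y_0))-\mathbb P_n(B_r(x))\ge v_dr^d(\check CK^2-9\hat C)h^2-O(h^{d+2}).$$

Fix $K$ so that the right side exceeds $4C_1h^{d+2}$, and take $c\le r_0/K$. For every good $r$ we then have $\|\hat x_r-x^*\|\le(K+2)h$, which proves (i). Integrating against the probability density $2(u-1)\le2$ proves (iii).

In case (ii), the median in (3) is at most $2(K+2)h$ at every good $r$, and hence at $\hat r$. So at least half of the radii $r'$ satisfy $\|\hat x_{\hat r}-\hat x_{r'}\|\le2(K+2)h$. One of them is good, and therefore $\|\hat x_{\hat r}-x^*\|\le3(K+2)h$. ■

**Proof of Lemma 6** In (a) and (b), the map moves only a set $E$, and moves each of its points by $O(w)$, where $w$ is chosen so that $|E|=s$. For every required radius we give a ball that is disjoint from $E$ and contains $T_s(E)$. Then (D1) and (D2) hold, and $\omega(s)\lesssim ws^{1/p}$.

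(a) For $I=\{u\}$, project $E=B_{u+w}(0)\setminus B_u(0)$ onto $B_u(0)$. Here $w\asymp s$.

(b) For $d=1$, send $E=[-w,0)$ to $0$ and use the balls $[0,2r]$. Here $w=s$.

For $d=2$, translate $E=[-\sqrt w,\sqrt w]\times[-w,0)$ by $2we_2$, and use $B_r(re_2)=\{\|x\|^2\le2rx_2\}$. This ball misses $E$. Points of the image have $x_1^2\le w\le x_2\le1$, so they belong to it. Here $w\asymp s^{2/3}$.

For $d\ge3$, write $x=(x',x_d)$ and let

$$E=\{1<\|x'\|<1+w,\ -w<x_d<0\},\qquad T_s(x)=(x'/\|x'\|,0)\ \text{ on }E.$$

The ball of radius $r$ centered at $\sqrt{r^2-1}\,e_d$ is $\{\|x\|^2-1\le2\sqrt{r^2-1}\,x_d\}$. It contains $T_s(E)$ and misses $E$. Here $w\asymp s^{1/2}$.

(c) Take the set in Theorem 1(c), and cover $\mathbb R^d$ by countably many balls $B_{1/2}(z_k)$. Let $J_k$ consist of the radii $r\in[1,2]$ for which the set contains a sphere of radius $r$ centered in $B_{1/2}(z_k)$. Each $J_k$ is closed, so by Baire's theorem some $J_k$ contains an interval. Translate that $z_k$ to the origin. Finitely many dilates of the interval cover $[1,2]$. Take the union of the corresponding dilates of the set and intersect it with $B_4(0)$. The result is a compact null set $Z$ which contains, for each $r\in[1,2]$, the boundary of a ball $B\ni0$ of radius $r$.

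Define $w\asymp s$ by $v_d((1+w)^d-1)=s$. Let $T_s(x)=x/(1+w)$ if ${\rm dist}(x,Z)\le4w$, and let $T_s$ fix all other points. For a ball $B$ as above, convexity gives $T_s(B)\subseteq B$. If $x\in(1+w)B\setminus B$, the segment from $x/(1+w)$ to $x$ meets $\partial B\subseteq Z$ and has length at most $4w$. Thus $x$ is moved into $B$. It follows that $T_s^{-1}B\supseteq(1+w)B$, which proves (D1).

For $w\le1/4$, only points of $B_5(0)$ move, and they move by at most $5w$. Any sphere meets $B_5(0)$ in area at most that of $\partial B_5(0)$, by monotonicity of the perimeter of convex sets. Integrating over concentric spheres proves (D2). Finally,

$$\omega(s)\le5w\,|\{x:{\rm dist}(x,Z)\le4w\}|^{1/p},$$

and the volume tends to $|Z|=0$. ■

**Proof of Theorem 7** We defeat large radii by the asymmetry of $f_0$, intermediate radii by decoys, and very small radii by an atom. Put $F=f_0(0)=18\lambda$.

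*Step 1: bias.* The function $G(y)=\int_{B_1(y)}V$ has $\partial_1G(0)>0$. Hence there are $z$ with $\|z\|\le1/2$ and $c_1\in(0,1/2)$ such that $\lambda(G(y)-G(y'))\ge c_1$ for all $y\in B_{c_1}(0)$ and $y'\in B_{c_1}(z)$. Since $V$ is homogeneous of degree two, for $0<r\le1$,

$$\mathbb P(B_r(x'))-\mathbb P(B_r(x))\ge c_1r^{d+2}\quad\text{if }x\in B_{c_1r}(0),\ x'\in B_{c_1r}(rz). \tag{12}$$

*Step 2: the perturbation.* Fix a family of decoys for $I$. Let $R\ge20$ be a constant depending only on $d$, chosen in Step 3, and let $\rho$ be small. Choose $J$ with $2^{-J}\rho\in(\rho^3/8,\rho^3/4]$, and set

$$s=2^{d+1}v_d(d+5)R^2\rho^2,\qquad\ell_j=\frac{2^{-j}\rho}{1+\rho^2}\quad(1\le j\le J).$$

Place disjoint balls $U_0=B_{\rho^3}(\xi_0)$ and $U_j=B_{5\ell_j}(\xi_j)$ along a ray inside the annulus $\{4R\rho\le\|x\|\le5R\rho\}$. They fit because their diameters sum to less than $20\rho$. On this annulus, $f_0\ge F(1-3R^2\rho^2)$.

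Let $\Phi$ send $U_0$ to $\xi_0$, act on $U_j$ by $x\mapsto\xi_j+\ell_jT_s((x-\xi_j)/\ell_j)$, and fix all other points. Independently for each $i$, let $Y_i$ equal $X_i$ or $\Phi(X_i)$, each with probability $1/2$. The $Y_i$ are i.i.d. with a law $\mathbb Q\ge\mathbb P/2$, and

$$\|Y_1-X_1\|_{L^p}\lesssim\sum_j\ell_j^{1+d/p}\omega(s)+\rho^{3+3d/p}\lesssim\rho^{1+d/p}\big(\omega(s)+s^{1+1/p}\big). \tag{13}$$

*Step 3: better centers away from the mode.* Let

$$\mathcal R=[0,\rho^3/4]\ \cup\ \bigcup_{j=1}^J2^{-j}\rho I\ \cup\ [\rho,1].$$

We claim that for each $r\in\mathcal R$ there is a ball $A_r$, possibly a single point, with $\mathbb Q(A_r)\gtrsim\rho^{5d}$ and

$$\mathbb Q(B_r(x'))-\mathbb Q(B_r(x))\gtrsim\rho^{3d+2}\quad\text{for all }x'\in A_r,\ \|x\|\le c_1\rho. \tag{14}$$

If $r\le\rho$ and $\|x\|\le c_1\rho$, then $B_r(x)$ misses every $U_j$, so $\mathbb Q(B_r(x))\le Fv_dr^d$.

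For $r\le\rho^3/4$, take $A_r=\{\xi_0\}$. Its mass is at least $Fv_d\rho^{3d}/3$, while $Fv_dr^d\le Fv_d\rho^{3d}/4$.

For $r=2^{-j}\rho u$ with $u\in I$, property (D1) supplies a ball $B\subseteq U_j$ of radius $r/(1+\rho^2)$ with $|\Phi^{-1}B|\ge|B|+\ell_j^ds$. Since $\Phi^{-1}B\subseteq U_j$ and $|B|\le2^dv_d\ell_j^d$, for small $\rho$ we obtain

$$\mathbb Q(B)\ge Fv_dr^d\,\frac{(1-3R^2\rho^2)\big(1+(d+5)R^2\rho^2\big)}{(1+\rho^2)^d}\ge Fv_dr^d(1+\rho^2).$$

Let $A_r$ be concentric with $B$ and have radius $r-r/(1+\rho^2)\gtrsim\rho^5$. Then $\mathbb Q(A_r)\ge\mathbb P(A_r)/2\gtrsim\rho^{5d}$. Also $B_r(x')\supseteq B$ for $x'\in A_r$, so (14) follows from $r\gtrsim\rho^3$.

For $\rho\le r\le1$, take $A_r=B_{c_1r}(rz)$, which has mass $\gtrsim\rho^d$. Both balls in (14) lie in $B_{2r}(0)$. If $r\le R\rho$, they miss every $U_j$, and (12) applies directly. If $r>R\rho$, then (D2) shows that every ball $B$ satisfies

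$$|\mathbb Q(B)-\mathbb P(B)|\le F\Big(C_ds\sum_j\ell_j^d+v_d\rho^{3d}\Big)\le C_d'R^2\rho^{d+2}\le C_d'R^{-d}r^{d+2}.$$

Choose $R$ with $C_d'R^{-d}\le c_1/4$. Half of the gap in (12) survives, and the claim is proved.

*Step 4: sampling.* Suppose that $\rho\gtrsim\eta^{1/3}$, that $\rho\to0$ as $\eta\to0$, and that $\|Y_1-X_1\|_{L^p}\le\delta\eta/2$. Constants may now depend on $\delta$. By Markov's inequality, (1) fails with probability at most $\delta/2$. On that event the adversary returns the clean sample instead, so that (1) always holds.

Apply Lemma 9 to the i.i.d. sample from $\mathbb Q$ at level $\delta/2$. Since $n\ge\eta^{-2d-2}\gtrsim\rho^{-6d-6}$, we have $\beta=o(\rho^{3d+2})$. Every $A_r$ therefore contains an observation, and the difference in (14) stays positive when $\mathbb Q$ is replaced by $\mathbb Q_n$. So, with probability at least $1-\delta$, no point of $B_{c_1\rho}(0)$ is a maximizer for any $r\in\mathcal R$.

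*Step 5: choice of $\rho$.* Recall that $s\asymp\rho^2$ and that all three exponents $\gamma$ are at least $3$.

For (i), use Lemma 6(a). Then (13) is $O(\rho^{\gamma_{\rm fix}})$, so we may take $\rho$ to be a small multiple of $\eta^{1/\gamma_{\rm fix}}$. Choose the singleton $I$ so that $r\in\mathcal R$.

For (ii), use Lemma 6(b) if $p\le p_d$, and Lemma 6(c) otherwise. Then $\mathcal R=[0,1]$ and (13) is $O(\rho^{\gamma_{\rm ball}})$. Take $\rho$ to be a small multiple of $\eta^{1/\gamma_{\rm ball}}$.

For (iii), the case $p<p_d$ follows from (ii), because $\gamma_{\rm ball}>\gamma_{\rm opt}$. If $p_d\le p<\infty$, Lemma 6(c) makes (13) of order $o(\rho^{\gamma_{\rm opt}})$. Thus $\rho=(M/c_1)\eta^{1/\gamma_{\rm opt}}$ is admissible for all small $\eta$. ■

**Proof of Proposition 8** Let $f(x)=\lambda'(1-\|x\|^2)_+$ be a density. Choose a smooth $\psi$, compactly supported in the open unit ball, with $\nabla\partial_1\psi(0)\ne0$ and sufficiently small $C^3$ norm. For $\rho\le1/2$, put

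$$f_1(x)=f(x)+\rho^2(\partial_1\psi)(x/\rho).$$

This is a density whose Hessian on the open unit ball has eigenvalues in $[-3\lambda',-\lambda']$. Its mode is $\rho y_*$, where $y_*\ne0$ maximizes $\partial_1\psi(y)-\lambda'\|y\|^2$. Both densities satisfy Assumption 4.1 with constants independent of $\rho$.

On each line parallel to $e_1$, the primitives of $f_1$ and $f$ differ by $\rho^3\psi(x/\rho)$. Both densities exceed $\lambda'/2$ on $B_\rho(0)$. The increasing rearrangement along these lines therefore carries $f_1$ to $f$, fixes points outside $B_\rho(0)$, and moves the others by $O(\rho^3)$. Its $L^p$ cost is $O(\rho^{3+d/p})$, which is at most $\eta/3$ when $\rho$ is a small multiple of $\eta^{1/\gamma_{\rm opt}}$.

Under $f$, the adversary does nothing. Under $f_1$, it applies this map unless doing so violates (1), which has probability at most $1/3$. The two laws of the observations are then within $1/3$ in total variation. Under one of them, any estimator errs by at least $\rho\|y_*\|/2$ with probability at least $1/3$. ■
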